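# Hoeffding's comparison theorem for tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum sampled without replacement is smaller in convex order than the same sum sampled with replacement. Its tail probabilities can nevertheless be larger, as a recent counterexample for Gaffke's interval shows. We determine how much larger they can be, up to universal constants. Suppose that $n$ draws with replacement from an arbitrary real population of size $N$ reach a threshold with probability $p$. Then $n$ draws without replacement reach it with probability at most $(1+Cn/N)\,p$, and with probability at most $p$ whenever $p\leqslant cn/N$. In particular, the probability is always at most $p+Cp^2$. It also follows that the Kolmogorov distance between the two sums is $O(n/N)$, uniformly over populations. All of these orders are optimal.

## 1 Introduction

Much of finite-sample inference for sampling without replacement is borrowed from the independent case through the following result.

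**Theorem 1.1** (Hoeffding [8, Theorem 4])**.** *Let $X_1,\dots,X_n$ be drawn without replacement, and $Y_1,\dots,Y_n$ with replacement, from the same finite population of real numbers. For every convex $\varphi$,*

$$\mathbb E\,\varphi(X_1+\dots+X_n)\leqslant \mathbb E\,\varphi(Y_1+\dots+Y_n).$$

This transfers moment bounds and Chernoff bounds. It does not transfer exact tail probabilities, and the difference matters for procedures that are sharper than Chernoff's method. Mathis [11] showed that the SymPol interval of Ming et al. [12] remains valid without replacement, whereas Gaffke's interval [7, 19] does not. The first counterexample in [11] is a statement about sums. Two draws from $(0,0,1)$ have sum at least $1$ with probability $2/3$ without replacement, and only $5/9$ with replacement.

Thus sampling without replacement does not always give smaller tails. This raises two questions. *By how much can a tail probability increase when we stop replacing? Is there a level below which it cannot increase at all?* We answer both.

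**Theorem 1.2** (Comparison of tails; *informal*)**.** *Draw $n$ values from any population of $N$ real numbers, and fix any threshold. Let $p_{\rm WoR}$ and $p_{\rm WR}$ be the probabilities that the sum reaches the threshold without and with replacement. For universal constants $c,C>0$,*

$$p_{\rm WoR}\leqslant\begin{cases}p_{\rm WR}&\text{if }p_{\rm WR}\leqslant c\,n/N,\\ (1+C\,n/N)\,p_{\rm WR}&\text{in all cases.}\end{cases}$$

*Consequently $p_{\rm WoR}\leqslant p_{\rm WR}+Cp_{\rm WR}^2$. Only the constants can be improved.*

The population may be lattice valued, heavy tailed, or spread over many scales. The threshold is the same on both sides, and the error is relative, so the statement remains informative arbitrarily far into the tail. It also shows that examples like the one in [11], with a single nonzero unit, are the worst possible up to constants.

Section 2 fixes notation and reviews earlier comparisons. Section 3 states the results and their consequences. Sections 4 and 5 contain the proofs of the two main theorems.

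## 2 Sampling with and without replacement

Let $x_1\geqslant\dots\geqslant x_N$ be the population, let $n\leqslant N$, and write $f=n/N$ for the sampling fraction. The two schemes agree when $n=1$, so we assume $n\geqslant2$. For $B\subset[N]$ put $x(B)=\sum_{i\in B}x_i$, and use the same notation for other vectors. Let $S$ be a uniformly random $n$-subset of $[N]$. For a fixed threshold $t$, define

$$p_{\rm WoR}=\mathsf P(x(S)\geqslant t),\qquad p_{\rm WR}=\mathsf P(Y_1+\dots+Y_n\geqslant t).$$

We write $A$ both for the family of $n$-sets with sum at least $t$ and for the event $S\in A$. The letters $c,C$ denote positive universal constants that may change from line to line. Constants with subscripts are fixed.

We use standard consequences of Theorem 1.1. Chernoff's bounds hold without replacement. In particular, if $Z$ is a uniform $q$-subset of a population with mean $\mu$, variance $v$ and range at most $d$, then

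$$\operatorname{Var}x(Z)\leqslant qv,\qquad \mathbb E\,e^{\theta(x(Z)-q\mu)}\leqslant e^{\theta^2qv}\quad\text{for }|\theta|d\leqslant1. \tag{1}$$

### 2.1 Existing comparisons

*Convex order.* Serfling [18] and Bardenet and Maillard [2] sharpen particular exponential bounds using the sampling fraction. Luh and Pippenger [9] prove Theorem 1.1 and related comparisons by martingale couplings. Convex order also bounds $p_{\rm WoR}$ by a constant times the log-concave majorant of the with-replacement tail; see Bentkus [3]. This majorant can be much larger than the tail itself.

*Special populations.* For zero–one populations, the problem is the classical comparison of hypergeometric and binomial tails [20]. Under regularity conditions, one can approximate the two tails separately, as in Robinson [16].

*Total variation.* The two samples are within total variation distance $O(n^2/N)$ [6], and within $O(qn/N)$ if the population takes $q$ values [4]. These bounds are additive, and for general populations they need $n\ll\sqrt N$.

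*Moving the threshold.* For nonnegative populations, Rodríguez [17] restores the validity of Gaffke's test by multiplying the observations by $1-(n-1)/N$.

*Uniform limit theorems.* The closest earlier result that we know is due to Zaitsev [21]. If independent summands are each nonzero with probability at most $p$, their sum is within Kolmogorov distance $Cp$ of its accompanying compound Poisson law. This is the counterpart of Corollary 3.2 below for Bernoulli sampling. It is an additive estimate, proved by the method of triangular functions [1]. Our argument does not use it.

## 3 Tail probabilities under a without-replacement model

### 3.1 The comparison theorems

**Theorem 3.1** (Relative comparison)**.** *There is a universal $C_0$ such that, for every real population, every $n\leqslant N$ and every $t$,*

$$p_{\rm WoR}\leqslant(1+C_0\,n/N)\,p_{\rm WR}.$$

**Theorem 3.2** (Exact domination)**.** *There is a universal $c_*>0$ such that, in the same generality,*

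$$p_{\rm WR}\leqslant c_*\,n/N\quad\Longrightarrow\quad p_{\rm WoR}\leqslant p_{\rm WR}.$$

Theorem 3.1 is proved in Section 4 and Theorem 3.2 in Section 5. Together they give

$$p_{\rm WoR}\leqslant p_{\rm WR}+C\,p_{\rm WR}\min\{p_{\rm WR},\,n/N\}. \tag{2}$$

The next example shows that the factor in Theorem 3.1 has the right order at levels ranging from $n/N$ to a constant. Its case $j=1$ shows that the cutoff in Theorem 3.2 and the quadratic term in (2) have the right order too.

**Proposition 3.1** (Sharpness)**.** *Let the population consist of $j$ ones and $N-j$ zeros, where $1\leqslant j\leqslant N/n$, and let $t=1$. Then $jf/2\leqslant p_{\rm WR}\leqslant jf$ and $p_{\rm WoR}\geqslant(1+f/32)\,p_{\rm WR}$.*

*Proof of Proposition 3.1.* We have $1-p_{\rm WR}=(1-j/N)^n\geqslant1/4$, and this formula gives the first claim. Since $1-j/(N-i)\leqslant(1-j/N)(1-ij/N^2)$ for $i<n$,

$$p_{\rm WoR}-p_{\rm WR}\geqslant\tfrac14\left(1-e^{-j\binom n2/N^2}\right)\geqslant jf^2/32.\qquad\square$$

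### 3.2 Validity of with-replacement procedures

Call a test *linear* if it rejects when $\sum_i g(X_i)$ falls outside a fixed interval, which may be unbounded. Tests based on a sample mean, a likelihood ratio, or a capital process with a constant bet are linear. Applying the theorems to $g$ and $-g$ gives the following.

**Corollary 3.1.** *Suppose that a linear test rejects with probability at most $\alpha$ when a population is sampled with replacement. Without replacement, it rejects with probability at most $\alpha+C\alpha\min\{\alpha,n/N\}$, and with probability at most $\alpha$ if $\alpha\leqslant c_*n/N$.*

It does not matter how the original guarantee was obtained. Exact calculations, normal approximations with error bounds, and heavy-tail inequalities all transfer.

**Corollary 3.2.** *For every real population,*

$$\sup_t\left|\mathsf P\Big(\sum_{i=1}^nX_i\geqslant t\Big)-\mathsf P\Big(\sum_{i=1}^nY_i\geqslant t\Big)\right|\leqslant C_0\,\frac nN .$$

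This follows by applying Theorem 3.1 to both tails. It justifies, for sums and with no condition on the population, the practice of ignoring the dependence when the sampling fraction is small. If the population is an observed data set, it says that subsampling and the $n$-out-of-$N$ bootstrap of the mean agree to within $O(n/N)$, whatever the data are.

### 3.3 Failure for convex acceptance regions

Theorem 1.1 also holds for vector-valued populations. One might therefore expect Theorem 3.1 to extend from half-lines to complements of convex sets. It does not, so its proof has to use more than convexity.

**Proposition 3.2.** *For all large $n$ and $N=n^2$, there are a population in $\mathbb R^N$ and a convex set $\mathcal C$ such that*

$$\mathsf P\Big(\sum X_i\notin\mathcal C\Big)\geqslant\mathsf P\Big(\sum Y_i\notin\mathcal C\Big)+0.007.$$

*Proof of Proposition 3.2.* Take the standard basis $e_1,\dots,e_N$ as the population. Give the units independent uniform labels in $\mathbb F_2^{\,n-3}$, and say that a set of units spans if its labels do. Let $\mathcal C$ be the convex hull of two kinds of vectors:

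- the indicators of the $n$-sets that do not span;
- the vectors $\mathbf 1_U+e_i$, where $|U|=n-1$, $U$ does not span, $i\in U$, and the label of $i$ lies in the span of the other labels in $U$.

Suppose that $S$ spans, and call $j\in S$ essential if $S\setminus\{j\}$ does not span. Every generator supported in $S$ has the form $\mathbf 1_S-e_j+e_i$, with $j$ essential and $i$ not essential. Summing the essential coordinates shows that $\mathbf 1_S\notin\mathcal C$.

Now average over the labels. An $n$-set fails to span with probability at most $1/8$. If the labels of $U\setminus\{i\}$ span a hyperplane, the label of $i$ is equally likely to lie inside or outside it. So $(U,i)$ gives a generator with probability at least

$$\mathsf P(U\text{ spans})-\mathsf P(U\setminus\{i\}\text{ spans})\longrightarrow\tfrac14\prod_{l\geqslant3}(1-2^{-l})\geqslant\tfrac3{16}.$$

The number of repeated draws with replacement converges to a Poisson variable of mean $1/2$. Hence the expected difference of the two probabilities has lower limit at least $\frac3{32}e^{-1/2}-\frac18(1-e^{-1/2})>0.007$. Some labeling attains the expected difference. □

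## 4 Proof of the relative comparison

Sampling with replacement differs from sampling without replacement by its repeated draws. We show that one repeated draw reduces a tail probability by a relative amount of at most $C/n$.

**Step 0: Reduction to one duplicate** For $0\leqslant k\leqslant n/2$, let $W,D,V$ be uniformly random disjoint sets of sizes $n-2k$, $k$, $k$, with union $S$. Define the *duplicate probabilities*

$$F_k=\mathsf P\big(x(W)+2x(D)\geqslant t\big).$$

Thus $F_0=\mathsf P(A)=p_{\rm WoR}$. On $A$, one of $x(W)+2x(D)$ and $x(W)+2x(V)$ is at least $t$. By symmetry,

$$F_k\geqslant F_0/2. \tag{3}$$

*Doubling.* Let $p_j$ be the without-replacement tail probability for the population made of $2^j$ copies of each unit. Then $p_0=p_{\rm WoR}$ and $p_j\to p_{\rm WR}$. Let $K$ be the number of units of which both copies are drawn from the doubled population. Then

$$p_1=\mathbb E F_K,\qquad \frac{nf}8\leqslant\mathbb EK=\frac{n(n-1)}{2(2N-1)}\leqslant\frac{nf}4. \tag{4}$$

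*Blocking.* We use random blocks as in Peres's work on weighted majority [15]. Let $1\leqslant k\leqslant n/2$, $m=\lfloor n/k\rfloor$ and $m\leqslant M\leqslant m+(N-n)/k$. Choose uniformly a *remainder* of $n-mk$ units and $M$ further disjoint *blocks* of $k$ units. Regard the block sums as a population, with sample size $m$ and threshold $t-x(\text{remainder})$. Its duplicate probabilities $\widetilde F_j$ satisfy

$$\mathbb E\widetilde F_j=F_{jk}. \tag{5}$$

The remainder and the sampled blocks together form a uniform $n$-set $S$. Given $S$, each sampled block is a uniform $k$-subset of $S$, and each unsampled block is a uniform $k$-subset of its complement.

The main estimate is the following, with the convention $0\log(1/0)=0$.

**Proposition 4.1.** *If $N=8n$, then $n(F_1-F_0)\geqslant F_0\big(c\log(1/F_0)-C\big)$.*

*Proof of Theorem 3.1.* If $N\geqslant8n$, block with $M=8m$. Proposition 4.1 and (5) give

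$$m(F_k-F_0)\geqslant\mathbb E\Big[\widetilde F_0\big(c\log(1/\widetilde F_0)-C\big)\Big], \tag{6}$$

and in particular

$$F_k\geqslant(1-Ck/n)F_0\qquad(N\geqslant8n). \tag{7}$$

By (3), (4) and (7), $p_1\geqslant\max\{1/2,1-Cf\}\,p_0$ for every $f\leqslant1$. Hence $p_0\leqslant(1+2Cf)p_1$. The sampling fraction halves at each doubling, so multiplying these bounds yields

$$p_i\leqslant(1+C_0f)\,p_j\qquad\text{for all }i\leqslant j. \tag{8}$$

Take $i=0$ and let $j\to\infty$. □

The rest of the section proves Proposition 4.1.

**Step 1: Smoothness in the number of duplicates**

**Lemma 4.1.** *Let $N\geqslant2n$, let $k\leqslant n/2$ be a power of two, and put $\bar F=\max_jF_j$. Then*

$$\left|F_1-F_0-\frac{F_k-F_0}k\right|\leqslant\frac Cn\Big(\frac kn\Big)^{1/4}\bar F^{1/6}.$$

*In particular, $|F_1-F_0|\leqslant C/n$.*

*Proof of Lemma 4.1.* We first bound third differences. Let $l\leqslant n/8$, and form $2m$ blocks of size $l$, where $m=\lfloor n/l\rfloor$. Choose $g=\lfloor m/2\rfloor\geqslant4$ disjoint triples of blocks at random. If $m$ is odd, choose one more block and absorb it into the threshold. Condition on these choices.

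An ordinary triple contributes the sum of two of its three values, chosen at random. A duplicated triple contributes twice one random value. Duplicating $j$ uniformly chosen triples gives the tail probability $F_{jl}$, after averaging over the choices above.

Let $\phi_i,\phi_i'$ be the characteristic functions of these two contributions for triple $i$. If its values are $y_1,y_2,y_3$ and $z_a=e^{\mathrm i\xi y_a}$, then

$$\phi_i'-\phi_i=\frac16\sum_{a<b}(z_a-z_b)^2,\qquad \psi_i:=1-|\phi_i|^2=\frac19\sum_{a<b}|z_a-z_b|^2.$$

Thus $|\phi_i'-\phi_i|\leqslant\frac32\psi_i$ and $|\phi_i|\leqslant e^{-\psi_i/2}$. Consider the third difference in $j$ of the law of the total, starting at $j=0$ or $j=1$. Its Fourier transform is an average of products. Each product has three factors $\phi_i'-\phi_i$ at random distinct indices, at most one factor $\phi_i'$, and factors $\phi_i$ elsewhere. With $\Psi=\sum_i\psi_i$, its modulus is at most

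$$Cg^{-3}\Psi^3e^{-(\Psi-4)/2}\leqslant Cm^{-3}. \tag{9}$$

This holds for every $\xi$ and for all values of the blocks.

We may replace the $3g$ values and the threshold by integers of size at most $e^{Cm\log m}$ without changing any of the events. This is the classical bound on integer weights [14]. Indeed, for each $u\in\{0,1,2\}^{3g}$, impose $u\cdot y-t\geqslant0$ or $u\cdot y-t\leqslant-1$, according to the original event. The system in $(y,t)$ is feasible by scaling. Cramer's rule and Hadamard's inequality, applied to a basic solution, give the claim after clearing denominators.

All totals now lie in an integer interval $[-R,R]$ with $\log R\leqslant Cm\log m$. The Fourier transform of the indicator of a subinterval is a Dirichlet kernel, whose $L^1$ norm is $O(\log R)$. Let $T$ denote the shift $F_j\mapsto F_{j+l}$. Fourier inversion and (9) give

$$|(T-1)^3F_0|+|(T-1)^3F_l|\leqslant Cm^{-2}\log m\leqslant C(l/n)^{3/2}.$$

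We pass to lower differences as in Marchaud's inequality [10]. Put $\omega(l)=|F_{2l}-2F_l+F_0|$ for $l\leqslant n/4$. The identity

$$(T^2-1)^2-4(T-1)^2=(T+3)(T-1)^3$$

gives $\omega(l)\leqslant\omega(2l)/4+C(l/n)^{3/2}$ for $l\leqslant n/8$. Since $2^{3/2}<4$ and $\omega\leqslant2$, downward induction shows that $\omega(l)\leqslant C(l/n)^{3/2}$. Also $\omega(l)\leqslant2\bar F$, so $\omega(l)\leqslant C(l/n)^{5/4}\bar F^{1/6}$.

By telescoping, the left side in the lemma is at most $\sum\omega(l)/(2l)$ over $l=1,2,4,\dots,k/2$. This proves the first claim. The second follows on taking $n/4<k\leqslant n/2$. □

**Step 2: Counting duplicates** For $B\subset[N]$, define

$$\Phi(B)=\binom Nn^{-1}\#\big\{(W,i):|W|=n-2,\ i\in B\setminus W,\ x(W)+2x_i\geqslant t\big\}.$$

This set function is additive. With $\kappa(n,N)=n(n-1)/(N-n+1)$, counting all pairs $(W,i)$ gives $\Phi([N])=\kappa(n,N)F_1$.

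Let $F_j^B$ be the duplicate probabilities for the population $B$, with sample size $|S\cap B|$ and threshold $t-x(S\setminus B)$. They are functions of $S\setminus B$, and $F_0^B=\mathsf P(A\mid S\setminus B)$. Sorting the pairs by $W\setminus B$ gives

$$\Phi(B)\geqslant\mathbb E\big[\kappa(|S\cap B|,|B|)\,F_1^B\big], \tag{10}$$

where the integrand is zero if $|S\cap B|<2$. For a real vector $h$, put

$$J_B(h)=2\sum_{i\in S\cap B}h_i-\sum_{i\in B\setminus S}h_i^2.$$

**Lemma 4.2.** *For each $S\in A$, let $(h_i)_{i\in B}$ be nonincreasing in $i$ and bounded above by some $H\geqslant1$. Both $h$ and $H$ may depend on $S$. Then*

$$\Phi(B)\geqslant\mathbb E\Big[\mathbf 1_A\big(J_B(h)-7H^2\sqrt{|B|}\big)\Big].$$

*Proof of Lemma 4.2.* Replacing $h$ by its positive part does not decrease $J_B$, so assume $h\geqslant0$. Let $r=\lceil\sqrt{|B|}\rceil$. For $S\in A$, write $S\cap B=\{u_1<\dots<u_s\}$. For $p\leqslant s-r-1$, let $v_p$ count the units of $B\setminus S$ between $u_p$ and $u_{p+r+1}$.

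If $p<q\leqslant p+r$, the pair $(W,i)=(S\setminus\{u_p,u_q\},u_p)$ is counted by $\Phi(B)$, because $x_{u_p}\geqslant x_{u_q}$. Give it weight $1/(v_p+1)$. The pair determines $u_{p+r+1}$, which is the $r$th element of $W\cap B$ after $i$. It therefore determines $v_p$, and leaves at most $v_p+1$ choices for $u_q$. So each pair receives total weight at most one, and

$$\Phi(B)\geqslant\mathbb E\Big[\mathbf 1_A\sum_p\frac r{v_p+1}\Big].$$

Now use $r/(v_p+1)\geqslant2\eta_p-\eta_p^2(v_p+1)/r$ with $\eta_p=h_{u_{p+r+1}}$. Each $i\in B\setminus S$ is counted by at most $r+1$ of the $v_p$, and $\eta_p\leqslant h_i$ for these $p$. Hence

$$\sum_p\frac r{v_p+1}\geqslant J_B(h)-2(r+1)H-\frac{H^2|B|}r.\qquad\square$$

Applied to the whole population, Lemma 4.2 has an error of order $\sqrt n$, which is too large. Lemma 4.1 will let us apply it to a much smaller population of blocks.

**Notation.** For $1\leqslant a\leqslant N/2$, let $x^{(a)}$ be the population clipped to $[x_{N-a+1},x_a]$. Let $d_a$ be its range, and let $\sigma_a^2$ be $n$ times its variance. At least $a$ clipped values lie at each endpoint, so

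$$\sigma_a^2\geqslant fa\,d_a^2/2. \tag{11}$$

Separating the extreme values from a Gaussian-like middle in this way follows Montgomery-Smith [13]. The two facts that we need about clipping are Lemmas 4.3 and 4.4 in Section 4.1.

**Step 3: Choosing $h$** Let $N=8n$, assume $F_0>0$, and put $L=\log(1/F_0)$. If $L$ is at most a universal constant, Proposition 4.1 follows from $|F_1-F_0|\leqslant C/n$. We may therefore assume that $L$ is as large as needed. Since $F_0\geqslant\binom{8n}n^{-1}$, we also have $L\leqslant4n$.

Let $a=\lfloor L/8\rfloor\leqslant n/2$, and let $w$ be $x^{(a)}$ minus its mean. The sample contains the first $a$ units and none of the last $a$ with probability at least $32^{-a}\geqslant e^{-L/2}$. Lemma 4.4 with $Z=[a]$ therefore shows that

$$\mathsf P\big(w(S)\geqslant w(S_0)\big)\leqslant e^{-L/2}\qquad\text{for every }S_0\in A.$$

In particular $\sigma_a>0$. By Lemma 4.3(b) with $\ell=c_0a/8$, and by (11), every $S\in A$ satisfies

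$$w(S)\geqslant c\sqrt L\,\sigma_a\quad\text{and}\quad w(S)\geqslant cL\,d_a.$$

For $S\in A$, define

$$\rho=\frac n{N-n}=\frac17,\qquad \delta_i=\gamma L\,\frac{w_i}{w(S)},\qquad h_i=\rho+\delta_i.$$

Since $\sum_iw_i^2=8\sigma_a^2$, we can fix a small universal $\gamma>0$ such that

$$\delta(S)=\gamma L,\qquad\delta([N])=0,\qquad|\delta_i|\leqslant\rho,\qquad\sum_i\delta_i^2\leqslant\gamma L. \tag{12}$$

Expanding the square gives

$$J_{[N]}(h)=n\rho+2(1+\rho)\gamma L-\sum_{i\notin S}\delta_i^2\geqslant\kappa(n,N)+\gamma L.$$

It therefore suffices to prove

$$\Phi([N])\geqslant\mathbb E\big[\mathbf 1_AJ_{[N]}(h)\big]-CL^{7/8}F_0. \tag{13}$$

Indeed, (13) gives $\kappa(n,N)(F_1-F_0)\geqslant\gamma LF_0/2$ for large $L$, and $\kappa(n,N)\leqslant n$.

**Step 4: Blocking the middle of the population** If $n<L^{3/2}$, then (13) follows directly from Lemma 4.2. Assume $n\geqslant L^{3/2}$. Put

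$$b=\lceil C_2L\rceil,\qquad B=\{b+1,\dots,N-b\},$$

where $C_2\geqslant1$ is fixed in Step 5. For large $L$ we have $b\leqslant n/10$. Lemma 4.2 handles $[N]\setminus B$ with error $C\sqrt LF_0$. By additivity, it remains to prove (13) with $B$ in place of $[N]$.

Let $k$ be the power of two with $n/(2L^{3/2})<k\leqslant n/L^{3/2}$. Step 5 will show that

$$n\,\mathbb E\left|F_1^B-F_0^B-\frac{F_k^B-F_0^B}k\right|\leqslant CL^{7/8}F_0. \tag{14}$$

Write $s=|S\cap B|$, $v=|B\setminus S|$ and $\kappa_B=s(s-1)/(v+1)\leqslant n$. By (10) and (14),

$$\Phi(B)\geqslant\mathbb E\Big[\kappa_BF_0^B+\frac{\kappa_B}k\big(F_k^B-F_0^B\big)\Big]-CL^{7/8}F_0. \tag{15}$$

Condition on $S\setminus B$, and form $2m$ blocks of size $k$ in $B$, where $m=\lfloor s/k\rfloor\asymp L^{3/2}$. Apply Lemma 4.2 to this population of blocks, giving a block $Q$ the value $1+\delta(Q)/\rho$. This is allowed because $\delta_i$ is an increasing affine function of $x_i$ on $B$.

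By (12), both $\delta(S\cap B)$ and $\delta(B\setminus S)$ are $O(L)$. Since $kL/n\leqslant1$, (1) gives $\mathbb E[e^{\pm\delta(Q)}\mid S]\leqslant C$ for every block. Hence $H=1+\max_Q|\delta(Q)|/\rho$ satisfies $\mathbb E[H^2\mid S]\leqslant C\log^2m$. For an unsampled block,

$$\mathbb E[\delta(Q)^2\mid S]\leqslant\frac kv\sum_{i\in B\setminus S}\delta_i^2+\frac CL.$$

Using $\kappa(m,2m)\leqslant m$, dividing by $m$ and averaging over the blocks, we obtain

$$F_k^B-F_0^B\geqslant\mathbb E\Big[\mathbf 1_A\Big(\frac{2k}{\rho s}\delta(S\cap B)-\frac{2k}{\rho v}\delta(B\setminus S)-\frac k{\rho^2v}\sum_{i\in B\setminus S}\delta_i^2-\frac{C\log^2L}{L^{3/4}}\Big)\ \Big|\ S\setminus B\Big].$$

Now multiply by $\kappa_B/k\leqslant2L^{3/2}$. Since $s=n+O(L)$ and $v=7n+O(L)$, the three coefficients become $2$, $2\rho$ and $1$, up to errors $O(L^{-1/2})$. The quantities that they multiply are $O(L)$. Moreover,

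$$\kappa_B+1\geqslant s^2/v\geqslant2s\rho-v\rho^2,$$

while

$$J_B(h)=2s\rho-v\rho^2+2\delta(S\cap B)-2\rho\,\delta(B\setminus S)-\sum_{i\in B\setminus S}\delta_i^2.$$

So the expectation in (15) is at least $\mathbb E[\mathbf 1_AJ_B(h)]-CL^{3/4}(\log L)^2F_0$. This proves (13), subject to (14).

**Step 5: Making the smoothness estimate relative** If $\sigma_b=0$, the population is constant on $B$ and (14) is trivial. Otherwise, let $q=\lfloor n/L\rfloor$, and obtain $U$ from $S$ by deleting $q$ uniformly chosen units of $S\cap B$.

Let $F_j^U$ be the duplicate probabilities for the population $B\setminus U$, with sample size $q$ and threshold $t-x(U)$. Let $\bar F$ be their maximum. For $j\leqslant q/2$ we have $F_j^B=\mathbb E[F_j^U\mid S\setminus B]$. By Lemma 4.1, the left side of (14) is at most

$$C\,\frac nq\Big(\frac kq\Big)^{1/4}\mathbb E\bar F^{1/6}\leqslant CL^{7/8}\,\mathbb E\bar F^{1/6}.$$

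It remains to show that $\mathbb E\bar F^{1/6}\leqslant CF_0$.

The population $B\setminus U$ has at least $N/2$ units. Its variance is therefore at most $2\sigma_b^2/n$, and its range is at most $d_b$. Put

$$\Gamma=t-\mathbb E[x(S)\mid U],\qquad\theta=12C_1\sqrt L/\sigma_b,$$

where $C_1$ is the constant of Lemma 4.3. By (11), we can fix $C_2$ so large that $2\theta d_b\leqslant1$ and $L\leqslant c_0fb$.

A sum with duplicates has the form $x(W\cup D)+x(D)$, and its mean does not depend on the number of duplicates. By Cauchy–Schwarz and (1), its centered exponential moment at $\theta$ is at most $\exp(8\theta^2\sigma_b^2/L)\leqslant C$. Hence

$$\bar F\leqslant\min\{1,Ce^{-\theta\Gamma}\}.$$

For $y\geqslant0$, Chebyshev's inequality given $U$ and Lemma 4.3(a) with $\ell=L$ yield

$$\mathsf P(\Gamma\leqslant y)\leqslant2\,\mathsf P\big(x(S)\geqslant t-y-2\sigma_b/\sqrt L\big)\leqslant CF_0\,e^{\theta y/12}.$$

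Therefore

$$\mathbb E\bar F^{1/6}\leqslant C\sum_{j\geqslant0}e^{-j/6}\,\mathsf P\big(\Gamma\leqslant(j+1)/\theta\big)\leqslant CF_0.$$

This proves (14), and with it Proposition 4.1. □

### 4.1 Auxiliary lemmas

In both lemmas, $w$ denotes $x^{(a)}$ minus its mean.

**Lemma 4.3.** *There are universal $c_0\in(0,1/8]$ and $c_1,C_1,\ell_0>0$ with the following property. Suppose that $N\geqslant8n$, $\sigma_a>0$ and $1\leqslant\ell\leqslant c_0fa$.*

*(a) For every $t$ and every $y\geqslant0$,*

$$\mathsf P(x(S)\geqslant t-y)\leqslant C_1e^{C_1\sqrt\ell\,y/\sigma_a}\big(\mathsf P(x(S)\geqslant t)+e^{-\ell}\big).$$

*(b) If also $\ell\geqslant\ell_0$, then $\mathsf P(w(S)\geqslant c_1\sqrt\ell\,\sigma_a)\geqslant e^{-\ell}$.*

*Proof of Lemma 4.3.* Write $\sigma=\sigma_a$ and $d=d_a$. By (11), $\sigma^2/d^2\geqslant\ell/(2c_0)$. Generate $S$ by choosing $n$ disjoint random pairs $(I_j,I_j')$ and keeping one unit from each by a fair coin. Put $g_j=|x_{I_j}-x_{I_j'}|$. We first claim that, outside an event of probability $2e^{-c\sigma^2/d^2}$,

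$$\sum_j\min\{g_j,d\}^2\geqslant\sigma^2/32. \tag{16}$$

Let $u$ be the positive or the negative part of $x^{(a)}$ minus its median, whichever has the larger sum of squares. Then $0\leqslant u_i\leqslant d$ and $\mathbb E\sum_ju_{I_j}^2\geqslant\sigma^2/2$. By Chernoff's bound, this sum is at least $\sigma^2/4$ outside probability $e^{-c\sigma^2/d^2}$. Now reveal the partners $I_j'$ one at a time. At least $N/2$ units have $u_i=0$, and at most $N/4$ units are ever drawn. So each partner has $u_{I_j'}=0$ with conditional probability at least $1/4$, and in that case $g_j\geqslant u_{I_j}$. A second Chernoff bound proves the claim.

Fix pairs satisfying (16). Let $r=\lceil C'\ell\rceil$ for a large universal $C'$, and let $\tau=\sigma/(8\sqrt r)$. If $c_0$ is small enough, then $\tau\geqslant d$. We can greedily form $r$ disjoint groups of pairs, each with $\sum\min\{g_j,d\}^2\in[\tau^2,2\tau^2]$.

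By the Paley–Zygmund inequality, the random signed sum $\sum\pm g_j$ of each group has modulus at least $\tau/2$ with probability at least $3/16$. Outside probability $e^{-cr}$, at least $r'=\lceil r/8\rceil$ groups have this property. Condition on everything except the overall signs of $r'$ such groups. These signs are independent and fair, and changing one from minus to plus increases $x(S)$ by at least $\tau/2$.

We now use the chain argument behind Erdős's Littlewood–Offord lemma [5]. Order these groups at random, and make the first $\beta$ signs positive, where $\beta\sim\mathrm{Bin}(r',1/2)$. Given the order, there is a $j$ such that

$$\{x(S)\geqslant t\}=\{\beta\geqslant j\},\qquad\{x(S)\geqslant t-y\}\subset\{\beta\geqslant j-\lceil2y/\tau\rceil\}.$$

Let $\pi(j)=\mathsf P(\beta\geqslant j)+\mathsf P(\beta\geqslant3r'/4)$. If $j-1\geqslant3r'/4$, then $\pi(j-1)\leqslant2\pi(j)$. Otherwise $\mathsf P(\beta=j-1)\leqslant4\mathsf P(\beta=j)$, because $r'\geqslant4$. So $\pi(j-1)\leqslant5\pi(j)$ in all cases. Iterating and averaging gives

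$$\mathsf P(x(S)\geqslant t-y)\leqslant5^{1+2y/\tau}\big(\mathsf P(x(S)\geqslant t)+e^{-r'/8}\big)+e^{-cr}+2e^{-c\sigma^2/d^2}.$$

Choosing $C'$ large and then $c_0$ small proves (a).

For (b), apply (a) to the population $w$, with $t=c_1\sqrt\ell\,\sigma$ and $y=t+2\sigma$. The left side is at least $3/4$ by Chebyshev's inequality. Take $c_1=1/(2C_1)$ and $\ell_0$ large. □

**Lemma 4.4.** *Let $2a+n\leqslant N$, and let $Z\subset[a]$ with $|Z|\leqslant n$. Let $G_Z$ be the event that $S\cap[a]=Z$ and $S$ contains none of the last $a$ units. Suppose that $S_0\in A$ satisfies*

$$\sum_{i\in S_0\cap[a]}(x_i-x_a)\leqslant\sum_{i\in Z}(x_i-x_a).$$

*Then*

$$\mathsf P(A\mid G_Z)\geqslant\mathsf P\big(w(S)\geqslant w(S_0)\big)-\mathsf P\big(|S\cap[a]|>|Z|\big).$$

*Proof of Lemma 4.4.* Call $a+1,\dots,N-a$ the middle units. Form $S^*$ from $Z$ and the middle units of $S$, adding or deleting middle units uniformly at random until $|S^*|=n$. By symmetry, $S^*$ is uniform on $G_Z$.

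If $|S\cap[a]|\leqslant|Z|$, this operation only raises clipped values, so $w(S^*)\geqslant w(S)$. By hypothesis,

$$x(S^*)-x^{(a)}(S^*)\geqslant x(S_0)-x^{(a)}(S_0).$$

Thus $w(S^*)\geqslant w(S_0)$ implies $x(S^*)\geqslant x(S_0)\geqslant t$. □

## 5 Proof of exact domination

We show that when the tail probability is much smaller than $f$, one doubling gains more than all the others can lose.

**Proposition 5.1.** *For every $G\geqslant1$ there is a $c_G>0$ such that, if $N\geqslant16n$ and $F_0\leqslant c_Gf$, then*

$$F_k\geqslant(1+Gk/n)F_0\qquad\text{for all }k\leqslant n/2.$$

*Proof of Theorem 3.2.* Consider the population with sixteen copies of each unit, whose sampling fraction is $f/16$. By (8), $p_4\leqslant(1+C_0)p_{\rm WR}$. If $c_*$ is small enough in terms of $G$, Proposition 5.1 applies to this population. Then (4) gives $p_5\geqslant(1+Gf/128)p_4$. Two more applications of (8) yield

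$$p_{\rm WR}\geqslant\frac{1+Gf/128}{(1+C_0f)^2}\,p_{\rm WoR}.$$

Take $G=128(1+C_0)^2$. □

For the rest of the section, assume $N\geqslant16n$. Given $\lambda\in(0,1/16]$, let $r=\max\{1,\lfloor\lambda/f\rfloor\}$, so that $r\geqslant\lambda/(2f)$. Split $A$ according to how many of the $r$ largest units the sample contains:

$$A_1=\{S\in A:|S\cap[r]|\leqslant1\},\qquad A_2=A\setminus A_1.$$

**Step 1: Samples with two large units** Duplicating one of these units is an inexpensive substitute for drawing two of them.

**Lemma 5.1.** *For $1\leqslant k\leqslant n/2$ and $m=\lfloor n/k\rfloor$,*

$$(m-1)(F_k-F_0)\geqslant\frac{\mathsf P(A_2)}{18\lambda}-CF_0.$$

*Proof of Lemma 5.1.* If $r=1$, then $A_2$ is empty and (7) applies. So assume $r\leqslant\lambda/f$. Block with $M=m+\lfloor(N-n)/k\rfloor\geqslant16m$. Let $B$ be the set of blocks that meet $[r]$, and let $y$ be the number of sampled blocks in $B$. Since $M-m+1\geqslant m(1-f)/f$,

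$$|B|\leqslant2\lambda(M-m+1)/m\leqslant M/2.$$

Work in the population of blocks, and apply (10) to $B$ and to its complement. Use (3) on $B$. Use (7) on the complement, which has at least $8m$ blocks. We have

$$(M-m+1)\,\kappa(y,|B|)\geqslant\frac{m\,y(y-1)}{2\lambda},$$

$$(M-m+1)\,\kappa(m-y,M-|B|)\geqslant(m-y)(m-y-1)\geqslant m(m-1)-2my.$$

Adding the two bounds for $\Phi$, multiplying by $(M-m+1)/m$ and averaging over the blocks gives

$$(m-1)(F_k-F_0)\geqslant\mathbb E\Big[\mathbf 1_A\Big(\frac{y(y-1)}{4\lambda}-2y-C\Big)\Big]\geqslant\frac{\mathsf P(A,\ y\geqslant2)}{4\lambda}-CF_0.$$

Given $S\in A_2$, two fixed units of $S\cap[r]$ fall in different blocks with probability

$$\frac{m(m-1)k^2}{n(n-1)}\geqslant\frac{m(m-1)}{(m+1)^2}\geqslant\frac29.\qquad\square$$

**Step 2: The other samples are unstable**

**Lemma 5.2.** *For every $\varepsilon\in(0,1/2]$ and $\lambda\in(0,1/16]$, there is a $c_{\varepsilon,\lambda}>0$ with the following property. Suppose $F_0\leqslant c_{\varepsilon,\lambda}f$. If $(S,S')$ is a uniform pair of $n$-sets with $|S\cap S'|=j\leqslant(1-\varepsilon)n$, then*

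$$\mathsf P(S\in A_1,\ S'\in A_1)\leqslant\varepsilon F_0.$$

*Proof of Lemma 5.2.* Let $q$ be a large integer depending only on $\varepsilon$. For $J\leqslant n$, let $\mathcal Z_J$ be the family of $J$-subsets of $[r+J-1]$ that contain $1$. Then

$$|\mathcal Z_J|=\binom{r+J-2}{J-1}\geqslant\frac{(\lambda/(2f))^{J-1}}{(J-1)!}.$$

If $Z\in\mathcal Z_J$ and $S_0\in A_1$, the $i$th largest value in $Z$ is at least the $i$th largest value in $S_0$, for every $i\leqslant J$.

Suppose first that $n\leqslant4q$. If $A_1$ is nonempty, then $\mathcal Z_n\subset A$. This gives $F_0\geqslant f(\lambda/(2n))^{n-1}$, which is impossible when $c_{\varepsilon,\lambda}$ is small.

Now let $n>4q$. Put $a=\lceil q/f\rceil\leqslant N/4+1$, and let $w$ be $x^{(a)}$ minus its mean. We claim that, when $c_{\varepsilon,\lambda}$ is small, every $S_0\in A_1$ satisfies

$$|S_0\cap[a]|>2q\qquad\text{or}\qquad w(S_0)>c_1\sqrt{c_0q}\,\sigma_a. \tag{17}$$

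Suppose that $S_0\in A_1$ violates (17). Every $Z\in\mathcal Z_{2q}$ lies in $[a]$ and satisfies the hypothesis of Lemma 4.4. That lemma, Lemma 4.3(b) and Chernoff's bound give

$$\mathsf P(A\mid G_Z)\geqslant e^{-c_0q}-e^{-q/4}>0.$$

This also holds if $\sigma_a=0$, since then $w=0$. The events $G_Z$ are disjoint, and

$$\mathsf P(G_Z)\geqslant(f/2)^{2q}(1-3f)^{2a}\geqslant(f/2)^{2q}e^{-8(q+1)}.$$

Summing over $Z$ shows that $F_0/f$ is bounded below in terms of $q$ and $\lambda$. This proves the claim.

Define vectors in $\mathbb R^3$ by

$$\zeta_i=\Big(\frac{w_i}{\sigma_a},\ \frac{w_i^2}{\sigma_a^2},\ \frac{\mathbf 1\{i\leqslant a\}}{\sqrt q}\Big),\qquad\Xi(S)=\zeta(S)-\mathbb E\zeta(S).$$

If $\sigma_a=0$, set the first two coordinates to zero. By (17), $\|\Xi\|\geqslant c\sqrt q$ on $A_1$. By (11), $w_i^2\leqslant\sigma_a^2$, so $\|\zeta_i\|^2\leqslant2\zeta_{i,2}+\zeta_{i,3}/\sqrt q$. Hence

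$$\sum_{i\in S}\|\zeta_i\|^2\leqslant C(1+\|\Xi(S)\|),\qquad f\sum_{i=1}^N\|\zeta_i\|^2\leqslant C.$$

Given $S$, the set $S'$ is the union of a uniform $j$-subset of $S$ and an independent uniform $(n-j)$-subset of its complement. So the total conditional variance of $\Xi(S')$ is at most $C(1+\|\Xi(S)\|)$, and

$$\mathbb E[\Xi(S')\mid S]=\Big(\frac jn-\frac{n-j}{N-n}\Big)\Xi(S).$$

The coefficient has modulus at most $1-\varepsilon$. For $S\in A_1$ and $q$ large, Chebyshev's inequality gives

$$\mathsf P\big(\|\Xi(S')\|\geqslant\|\Xi(S)\|\ \big|\ S\big)\leqslant\frac C{\varepsilon^2\sqrt q}\leqslant\frac\varepsilon2.$$

Since $(S,S')$ is exchangeable,

$$\mathsf P(S,S'\in A_1)\leqslant2\,\mathsf P\big(S\in A_1,\ \|\Xi(S')\|\geqslant\|\Xi(S)\|\big)\leqslant\varepsilon F_0.\qquad\square$$

**Step 3: Turning instability into a gain**

*Proof of Proposition 5.1.* Assume $F_0>0$ and $k\geqslant1$, and let $m=\lfloor n/k\rfloor$. It suffices to prove $m(F_k-F_0)\geqslant GF_0$. We choose $\varepsilon$ small in terms of $G$, then $\lambda$, and then $c_G$.

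If $\mathsf P(A_2)\geqslant\varepsilon F_0$, Lemma 5.1 gives the result for small $\lambda$. Otherwise, Lemma 5.2 shows that

$$\mathsf P(S,S'\in A)\leqslant3\varepsilon F_0 \tag{18}$$

for a uniform pair with any fixed overlap of at most $(1-\varepsilon)n$. In both cases below, the pair that we construct is uniform given the size of its overlap, and that size is independent of $S$.

**Case 1:** $m\geqslant1/(4\varepsilon)$. Block with $M=8m$, and let $S,S'$ come from two conditionally independent samples of blocks. The number of common blocks has mean $m/8$ and variance at most $m/8$. It exceeds $m/2$ with probability at most $1/m\leqslant4\varepsilon$. Otherwise $|S\cap S'|\leqslant3n/4$. By (18),

$$\mathbb E\widetilde F_0^{\,2}=\mathsf P(S,S'\in A)\leqslant7\varepsilon F_0.$$

Jensen's inequality gives $\mathbb E[\widetilde F_0\log(1/\widetilde F_0)]\geqslant F_0\log(F_0/\mathbb E\widetilde F_0^{\,2})$. So (6) yields

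$$m(F_k-F_0)\geqslant\Big(c\log\frac1{7\varepsilon}-C\Big)F_0\geqslant GF_0.$$

**Case 2:** $m<1/(4\varepsilon)$. Here $k>2\varepsilon n$. Write $S=W\cup D\cup V$ as in Section 4, and let $S'$ be a fresh uniform $n$-set containing $W\cup D$. The mean and variance of $|S'\cap V|$ are at most $k^2/(N-n)\leqslant k/15$. Hence

$$\mathsf P(|S'\cap V|>k/2)\leqslant9/(N-n).$$

Since $2^{-N}\leqslant F_0\leqslant c_G$, this probability is at most $\varepsilon$ when $c_G$ is small. By (18), $\mathsf P(S,S'\in A)\leqslant4\varepsilon F_0$.

For an $(n-k)$-set $U$, let $\nu(U)$ be the proportion of its $n$-element supersets that lie in $A$. We have shown that $\mathbb E[\mathbf 1_A\,\nu(W\cup D)]\leqslant4\varepsilon F_0$. By Markov's inequality, the event

$$A'=A\cap\{\nu(W\cup D)\leqslant16\varepsilon\}\cap\{\nu(W\cup V)\leqslant16\varepsilon\}$$

has probability at least $F_0/2$. It is symmetric in $D$ and $V$, so

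$$\frac{F_0}4\leqslant\mathsf P\big(A',\ x(D)\geqslant x(V)\big)\leqslant\mathsf P\big(A,\ \nu(W\cup D)\leqslant16\varepsilon,\ x(W)+2x(D)\geqslant t\big)\leqslant16\varepsilon F_k.$$

The last step conditions on $(W,D)$. Thus $F_k\geqslant F_0/(64\varepsilon)\geqslant(1+G)F_0$ for small $\varepsilon$. □

## 6 Discussion

For sums, the belief that sampling without replacement has smaller tails is exactly right below a level proportional to the sampling fraction. Above that level, it can fail only by a relative error proportional to the sampling fraction. Any with-replacement tail bound $\alpha$ therefore becomes a without-replacement bound $\alpha+O(\alpha^2)$.

Two limitations remain. First, we have not computed the constants, and those given by our proof would be too large for practical use. Second, the theorems concern linear statistics. They cover Gaffke's test on two-valued populations, where it is a threshold test for a sum, but not on general populations. It would be interesting to know whether Gaffke's test always has size $\alpha+O(\alpha^2)$ without replacement. Proposition 3.2 shows that convexity of an acceptance region is not enough for a comparison of this strength.
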